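# Smoothed least absolute deviation prediction at a fixed curve: a sharp smoothness threshold for Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional linear model is often fitted in order to predict the response at one given curve. For the conditional mean, the optimal rates are due to Cai and Hall. This paper treats the conditional median. The predictor is Gaussian with unknown covariance. The error density may depend on the predictor arbitrarily, provided it is uniformly bounded, bounded away from zero at the median, and Hölder of order $\nu\in(0,1]$. Let the eigenvalues and slope coefficients decay like $j^{-a}$ and $j^{-b}$, with $a>1$ and $b>1/2$, and put $s=(a+2b-1)/2$. We prove that the Cai–Hall rates remain attainable if $s\ge\operatorname{med}\{1/(4\nu),1,1/(2\nu)\}$, with a possible logarithmic loss at $s=1$. Otherwise every estimator misses them by a power of the sample size. Below this threshold we determine the minimax rate up to logarithmic factors whenever $\nu\ge1/2$ or $s\ge3/4$; it has three regimes. The estimators use the smoothed least absolute deviation score and require known smoothness. For rough densities they include a new, computationally expensive bias correction. As a by-product, in linear median regression with $n^\vartheta$ Gaussian covariates, $0<\vartheta<1$, and Lipschitz error densities, one coefficient is root-$n$ estimable if and only if $\vartheta\le1/2$.

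**Mathematics Subject Classification (2020).** 62G05, 62C20, 62R10

**Keywords.** Convolution smoothing, functional principal component analysis, least absolute deviation, minimax prediction

## 1. Introduction

The functional linear model (FLM) relates a scalar response to a random curve $X$ through an inner product $\langle X,\beta\rangle$. Its theory rests on two results for mean regression. Hall and Horowitz [1] found the optimal rate for estimating $\beta$. Cai and Hall [2] found the optimal rate for predicting at a fixed curve $x$, that is, for estimating $\langle x,\beta\rangle$; see also [3]. The second problem calls for under-smoothing, and its rate is $n^{-1/2}$ when $x$ is smooth enough.

Median regression is preferred when the errors are heavy-tailed. Kato [4] obtained the analogue of the first result for Lipschitz error densities. Building on convolution smoothing [5, 6], He, Yu, Shi and Xuan [7] proposed a smoothed least absolute deviation (SLAD) estimator on functional principal components. Their Remark 2.5 appeals to the under-smoothing principle. Their prediction theorem, however, averages over a random new curve and assumes independent errors, and they leave the optimal bandwidth open. Inference based on a penalized smoothed loss is developed in [8]. To our knowledge, the Cai–Hall problem has not been solved for median regression.

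We show that its answer differs from the answer for the mean. Suppose that $X$ is Gaussian, that the eigenvalues and slope coefficients decay like $j^{-a}$ and $j^{-b}$, and that the conditional error density is $\nu$-Hölder (Conditions 2.1–2.3). Put $s=(a+2b-1)/2$ and

$$
D=\begin{cases}2s+\frac12,&\nu\le\frac12-\frac1{4s},\\[2pt] 1+s+2s\nu,&\frac12-\frac1{4s}\le\nu\le\frac12,\\[2pt] 2s+1,&\nu\ge\frac12,\end{cases}
\qquad h=n^{-s/D},\qquad \tau=\max\{n^{-1/2},h^{1+\nu}\}. \tag{1.1}
$$

Up to logarithmic factors, the minimax rate is the Cai–Hall rate with $n^{-1/2}$ replaced by $\tau$. We prove the lower bound for all $s>1/2$. We prove the upper bound when $\nu\ge1/2$ or $s\ge3/4$, using SLAD scores with bandwidth $h$ and no condition on eigenvalue spacings. This range includes every case with $\tau=n^{-1/2}$, namely $s\ge s^*(\nu)$, where

$$
s^*(\nu)=\begin{cases}1/(4\nu),&0<\nu\le1/4,\\ 1,&1/4\le\nu\le1/2,\\ 1/(2\nu),&1/2\le\nu\le1.\end{cases} \tag{1.2}
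$$

The last branch of (1.2) is what linearization suggests. A pilot estimator has prediction error $\delta=n^{-s/(2s+1)}$, and a one-step correction in the spirit of [9] leaves a remainder $\delta^{1+\nu}$. For general smooth functionals in Gaussian shift models, a remainder of this order cannot be avoided [10]. In median regression with $\nu<1/2$, it can. Our main tool is Lemma 3.2. Apart from a few exceptional directions, an error of length $r$ in the slope acts on the median score like Gaussian smoothing with bandwidth $r$. It therefore suffices to estimate the error in those directions, together with its length.

Several ingredients have precedents. Estimation error appears as a Gaussian convolution in high-dimensional M-estimation [11]. The rate for estimating a length comes from [12, 13]. Our recursion is an energy-decrement argument of the kind used in weak regularity and multicalibration [14, 15], and we use minimum distance fitting as in [16]. The lower bounds use the modulus of [17], mixtures of the type in [18], and a periodic hidden direction as in [19].

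Section 2 gives the one-step estimator and the upper and lower bounds. Section 3 constructs the bias correction. Section 4 treats linear regression with many covariates, and Section 5 lists what remains open.

## 2. Methodology and main conclusions

We first describe the one-step estimator, and then study the minimax risk.

### 2.1. Methodology

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where

$$
Y=\langle X,\beta\rangle+\epsilon,\qquad \operatorname{med}(\epsilon\mid X)=0. \tag{2.1}
$$

As in [7], $X$ is a centered element of $L^2[0,1]$ and there is no intercept. The covariance operator $C_X$ has decreasing eigenvalues $\lambda_j$ and an orthonormal eigenbasis $\phi_j$. Write $\gamma_j=\langle\beta,\phi_j\rangle$ and $x_j=\langle x,\phi_j\rangle$. The target is $T=\langle x,\beta\rangle$.

Throughout, $G$ is a standard normal variable independent of everything else. The SLAD loss with Gaussian kernel is $L_h(t)=\mathrm E|t-hG|$, and its score is $\psi_h(t)=L_h'(t)=\mathrm E\operatorname{sign}(t-hG)$. In addition to (1.1), put

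$$
\delta=n^{-s/(2s+1)},\qquad \rho=n^{-2s/(4s+1)},\qquad m=\lceil\tau^{-1/s}\rceil .
$$

Split the sample into a fixed number of parts of equal size. Each use of $\mathbb P_n$ denotes the average over a new part. The projection $\Pi_k$ sets all coordinates after the $k$th to zero.

*Step 1.* Compute the empirical covariance $\hat C_X$ of one part, with eigenpairs $(\hat\lambda_j,\hat\phi_j)$. For $j\le m$ set

$$
Z_j=\hat\lambda_j^{-1/2}\langle X,\hat\phi_j\rangle,\qquad w_j=\hat\lambda_j^{-1/2}\langle x,\hat\phi_j\rangle,\qquad \theta_j=\hat\lambda_j^{1/2}\langle\beta,\hat\phi_j\rangle .
$$

*Step 2.* Let $\tilde\theta$ minimize $\mathbb P_n|Y-Z^\top v|$ over vectors $v$ supported on the first $p=\lceil\delta^{-1/s}\rceil$ coordinates. Put $R=Y-Z^\top\tilde\theta$.

*Step 3.* Let $t_j=\max\{\delta,\,2^{\lceil\log_2j\rceil}(\log n)^4/n\}$. Divide a new part into $i_0=\lceil(\log n)^2\rceil$ equal batches. Let $\hat J_i$ be the matrix whose $j$th row is the average of $\psi'_{t_j}(R)Z_jZ^\top$ over batch $i$. With $c_0$ as in Section 2.2, set

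$$
u_0=0,\qquad u_i=u_{i-1}+(w-\hat J_iu_{i-1})/(3c_0),\qquad u=u_{i_0}.
$$

The one-step SLAD predictor is

$$
\hat T_1=w^\top\tilde\theta+u^\top\mathbb P_n\{Z\psi_h(R)\}. \tag{2.2}
$$

### 2.2. Main conclusions

Fix $a>1$, $b>1/2$, $\nu\in(0,1]$ and $c_0\ge6$, so that $s>1/2$. Let $\mathcal P$ be the set of laws (2.1) that satisfy the following conditions.

**Condition 2.1** $X$ is Gaussian, and $c_0^{-1}j^{-a}\le\lambda_j\le c_0j^{-a}$ for all $j$.

**Condition 2.2** $\beta$ belongs to $\mathcal B=\{\beta:|\gamma_j|\le c_0j^{-b}\text{ for all }j\}$.

**Condition 2.3** Given $X$, the error has a density $f(\cdot\mid X)\le c_0$, with $f(0\mid X)\ge c_0^{-1}$ and $|f(t\mid X)-f(t'\mid X)|\le c_0|t-t'|^\nu$.

**Remark 2.1.** No moment of $\epsilon$ is needed, and $f$ need only be measurable in $X$. The spacing condition and the restriction $b>1+a/2$ of [1, 4, 7] are not imposed. Unlike those papers, we assume a Gaussian predictor.

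We write $A\lesssim B$, or $A=O(B)$, if $\|A\|\le cB$ for large $n$. The constant depends only on $a,b,\nu,c_0$ and the confidence level. "With high probability" means with any prescribed probability below one, at the cost of larger constants. Only boundedly many such events are used. We always condition on the parts already used and work on the events already obtained.

Note that $n^{-1}=\delta^{2+1/s}$ and $\rho\le h\le\delta$. Moreover,

$$
h^{1-1/s}/n\le h^{2+2\nu}\ \text{ if }\nu\le\tfrac12,\qquad\qquad \tau\ge\delta^{\max(3/2,\,1+\nu)}. \tag{2.3}
$$

The first inequality says that $D\ge1+s+2s\nu$. The second is immediate if $\nu\ge1/2$ or $s\ge1$. Otherwise it follows from the first, because $h^{1-1/s}/n\ge\delta^{1-1/s}/n=\delta^3$.

Define $\Delta=\theta-\tilde\theta$, $U=\langle X,\beta\rangle-Z^\top\theta$, and

$$
\Lambda_n(x)^2=\sum_j\frac{x_j^2}{\lambda_j+\lambda_m},\qquad
\mathcal D=\{d\in\mathbb R^m:\|d\|\le K\delta,\ \|d-\Pi_kd\|\le Kk^{-s}\text{ for all }k\ge1\}.
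$$

**Lemma 2.2.** *For a large enough constant $K$, the following hold with high probability, uniformly over $\mathcal P$:*

*(i) $Z\sim N(0,\Sigma)$ with $\|\Sigma-I\|\lesssim\sqrt{m/n}$, and $\mathrm EU^2\lesssim\tau^2$;*

*(ii) $\|w\|\lesssim\Lambda_n(x)$ and $|T-w^\top\theta|\lesssim\tau\Lambda_n(x)$;*

*(iii) $\Delta\in\mathcal D$.*

**Proof.** We use relative perturbation bounds, as is common in principal component regression [20]. By [21], the sample covariance of a centered Gaussian vector with covariance norm at most one and trace at most $k$ has error $O(\sqrt{(k+\ell)/n})$ in operator norm. This holds with probability $1-e^{-\ell}$ if $k+\ell\le n$.

Put $C_k=C_X+\lambda_kI$. The covariance of $C_k^{-1/2}X$ has trace $O(k)$. Hence, with probability tending to one,

$$
\|C_k^{-1/2}(\hat C_X-C_X)C_k^{-1/2}\|\lesssim\eta_k:=\sqrt{(k+\log n)/n},\qquad k\le m. \tag{2.4}
$$

Since $m\lesssim n^{1/(2s)}$, we have $\eta_m\to0$. Thus $\lambda_k/2\le\hat\lambda_k\le2\lambda_k$ and $C_k\preceq2(\hat C_X+\lambda_kI)$. These facts and (2.4) give the bounds on $\Sigma$ and $w$.

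Let $Q_k$ project onto the orthogonal complement of $\hat\phi_1,\dots,\hat\phi_k$. Then $\|\hat C_XQ_k\|\le2\lambda_k$ and $\|Q_kC_k^{1/2}\|^2\le6\lambda_k$. Put $\beta'=\sum_{\lambda_j\ge4\lambda_k}\gamma_j\phi_j$, so that $\|\beta-\beta'\|^2\lesssim k^{1-2b}$. Iterating $Q_kv=\hat C_XQ_kC_X^{-1}v+Q_k(C_X-\hat C_X)C_X^{-1}v$ gives the geometrically convergent series

$$
Q_k\beta'=\sum_{l\ge0}\hat C_X^{\,l}Q_k(C_X-\hat C_X)C_X^{-l-1}\beta'.
$$

By (2.4),

$$
\|Q_k\beta'\|^2\lesssim\lambda_k\eta_k^2\sum_{j\le k}j^{a-2b}\lesssim k^{1-2b}\,\frac{k^{\max(1,2b-a)}(\log n)^2}{n}\lesssim k^{1-2b},
$$

because $\max(1,2b-a)<2s$. It follows that $\|\theta-\Pi_k\theta\|\lesssim k^{-s}$ and $\|C_m^{1/2}Q_m\beta\|\lesssim\tau$. As $U=\langle X,Q_m\beta\rangle$ and $T-w^\top\theta=\langle x,Q_m\beta\rangle$, this proves (i) and (ii).

For (iii), let $U'=\langle X,\beta\rangle-Z^\top\Pi_p\theta$, which has variance $O(\delta^2)$. Condition 2.3 gives $\min(t^2,1)\lesssim\mathrm E(|\epsilon-t|-|\epsilon|\mid X)\lesssim t^2$. Consider the criterion $|\epsilon+U'-Z^\top v|-|\epsilon+U'|$ for $v=\Pi_pv$ with $\|v\|=K'\delta$. Since $U'-Z^\top v$ is Gaussian, its expectation is at least $cK'^2\delta^2$ for large $K'$. By symmetrization and contraction [22], its maximal sampling error has expectation at most $c'K'\delta\sqrt{p/n}\lesssim K'\delta^2$. Markov's inequality and convexity give $\|\tilde\theta-\Pi_p\theta\|\le K'\delta$ with probability $1-O(1/K')$. With the tail bound for $\theta$, this proves (iii). □

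We now expand the score. Given $Z$, the residual $R$ has a density $f_R(\cdot\mid Z)$ that is a mixture of translates of $f$. It is therefore bounded and $\nu$-Hölder with constant $c_0$. We use repeatedly that $\|\mathrm E(Z\varphi)\|^2\le\|\Sigma\|\,\mathrm E\varphi^2$. Put

$$
S(d)=\mathrm E\{Z\operatorname{sign}(R-Z^\top d)\},\qquad J_t=\mathrm E\{\psi_t'(R)ZZ^\top\},\qquad J=J_\delta .
$$

Since $R=\epsilon+Z^\top\Delta+U$, Condition 2.3 gives $\|S(\Delta)\|\lesssim\tau$. It also gives $J_t=2\mathrm E\{f(0\mid X)ZZ^\top\}+O(t^\nu)$ for $t\ge\delta$. In particular, $c_0^{-1}I\preceq J\preceq3c_0I$ for large $n$. Because $\mathrm EG=0$, replacing the sign by $\psi_h$ changes $S(d)$ by $O(h^{1+\nu})$, uniformly in $d$. Hence

$$
\mathrm E\{Z\psi_h(R)\}=J\Delta+N(\Delta)+O(\tau), \tag{2.5}
$$

where the nonlinear part is

$$
N(d)=S(0)-S(d)-Jd=\mathrm E\Big\{Z\int_0^{Z^\top d}g_P(t,Z)\,dt\Big\},\qquad g_P(t,Z)=2f_R(t\mid Z)-2\mathrm E_Gf_R(\delta G\mid Z). \tag{2.6}
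$$

**Lemma 2.3.** *With high probability, $\|u\|\lesssim\|w\|$ and $|\Delta^\top(Ju-w)|\lesssim\tau\|w\|$.*

**Proof.** Let $\bar J=\mathrm E\hat J_i$. The bandwidth $t_j$ is constant on each of $O(\log n)$ dyadic blocks, so $\|\bar J-J\|\lesssim t_m^\nu\log n\to0$. Thus $A=I-\bar J/(3c_0)$ has norm bounded away from one. With $u_*=\bar J^{-1}w$,

$$
u_i-u_*=A(u_{i-1}-u_*)-(\hat J_i-\bar J)u_{i-1}/(3c_0). \tag{2.7}
$$

We have $\mathrm E\{\psi_t'(R)^2\mid Z\}\lesssim1/t$. So for unit vectors $v,v'$,

$$
\mathrm E\|(\hat J_i-\bar J)v\|^2\lesssim\frac{(\log n)^2}{n}\sum_{j\le m}\frac1{t_j}\lesssim\frac1{\log n},\qquad
\mathrm E\{v'^\top(\hat J_i-\bar J)v\}^2\lesssim\frac{(\log n)^3}{n\delta}.
$$

The last term of (2.7) is a martingale difference. The first bound therefore gives $\sup_i\mathrm E\|u_i\|^2\lesssim\|w\|^2$. Unrolling (2.7) and using the second bound,

$$
\mathrm E\{\Delta^\top(\bar Ju-w)\}^2\lesssim\|w\|^2\{\|A\|^{2i_0}+\delta(\log n)^3/n\}\lesssim\|w\|^2/n .
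$$

Finally, $\|(\bar J-J)^\top\Delta\|\lesssim\sum t_j^\nu j^{-s}$, where the sum is over powers of two $j\le2m$ with $t_j>\delta$. The summands form a geometric sequence. The first is $O(\delta^{1+\nu+s}(\log n)^{4s})$ and the last is $O(t_m^\nu\tau)$. By (2.3), both are $o(\tau/\log n)$. □

**Theorem 2.4.** *Assume that $\nu\ge1/2$ or $s\ge3/4$. If $s=1$ and $1/4\le\nu<1/2$, replace $\tau$ by $n^{-1/2}\log n$ throughout. For every $\eta>0$ there are a constant $c$ and a possibly randomized estimator $\hat T$, depending only on the data, $x$ and $(a,b,\nu,c_0,\eta)$, such that for large $n$*

$$
\sup_{x\in L^2[0,1]}\ \sup_{P\in\mathcal P}P\{|\hat T-T|>c\,\tau\Lambda_n(x)\}\le\eta .
$$

*If $\delta^{1+\nu}\le\tau$, in particular if $\nu\ge1/2$, one may take $\hat T=\hat T_1$.*

**Proof.** By (2.5), Lemma 2.3 and Chebyshev's inequality, with high probability

$$
\hat T_1-w^\top\theta=u^\top N(\Delta)+O(\tau\|w\|).
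$$

Since $|g_P(t,Z)|\lesssim|t|^\nu+\delta^\nu$, we have $\|N(\Delta)\|\lesssim\delta^{1+\nu}$. If $\delta^{1+\nu}\le\tau$, Lemma 2.2(ii) finishes the proof. Otherwise $\nu<1/2$ and $s\ge3/4$. Proposition 3.4 below then provides $\hat T_2$ with $|\hat T_2-w^\top\theta|\lesssim\tau\|w\|$, and Lemma 2.2(ii) applies again. □

For the lower bound, define

$$
\omega_x(t)=\sup\{\langle x,\beta\rangle:\beta\in\mathcal B,\ \|C_X^{1/2}\beta\|\le t\},\qquad \underline\tau=\max\{n^{-1/2},\,h^{1+\nu}/(\log n)^2\}.
$$

**Theorem 2.5.** *For all $a>1$, $b>1/2$ and $\nu\in(0,1]$ there is $c>0$ such that the following holds for large $n$. Fix any law of $X$ satisfying Condition 2.1 and any $x$. Every estimator, randomized or not, satisfies*

$$
\sup_PP\{|\hat T-T|\ge c\,\omega_x(\underline\tau)\}\ge1/4,
$$

*where the supremum is over the members of $\mathcal P$ with this law of $X$.*

**Proof.** Put $r_*=n^{-s/\min(2s+1,\,1+s+2s\nu)}$, so that $h=\max(\rho,r_*)$. We treat the three scales $n^{-1/2}$, $\rho$ and $r_*$ separately. Constant factors inside $\omega_x$ are harmless, since it is concave and vanishes at zero.

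With standard normal errors, compare $\beta=0$ with a slope attaining $\omega_x(n^{-1/2})$. The Kullback–Leibler divergence of the samples is at most $1/2$. Pinsker's inequality gives the assertion with threshold $\omega_x(n^{-1/2})/2$.

*Slopes.* Let $p=\lceil\rho^{-1/s}\rceil$ or $p=\lceil r_*^{-1/s}\rceil$. For a small constant $c_1$, put $r=c_1p^{-s}$ and $t=r^{1+\nu}/(\log n)^2$. In both cases $nr^2\le c_1^2p$.

Take a slope attaining $\omega_x(t)$ and delete its coefficients in a block $E$, either $(p,2p]$ or $(2p,3p]$. For one of these blocks, the resulting slope $\beta^*$ satisfies $\langle x,\beta^*\rangle\ge\omega_x(t)/2$. For uniformly random signs $\sigma$, let

$$
\beta_\sigma=rp^{-1/2}\sum_{j\in E}\sigma_j\lambda_j^{-1/2}\phi_j .
$$

Both $\beta_\sigma$ and $\beta^*+\beta_\sigma$ lie in $\mathcal B$ if $c_1$ is small.

The standard deviation of $\langle x,\beta_\sigma\rangle$ is $rp^{-1/2}(\sum_Ex_j^2/\lambda_j)^{1/2}$. This is at most $\omega_x(n^{-1/2})$, as one sees by replacing $\sigma$ with the unit vector along $(x_j\lambda_j^{-1/2})_{j\in E}$. We may assume that $\omega_x(t)>100\,\omega_x(n^{-1/2})$, since otherwise the first bound suffices. Then $|\langle x,\beta_\sigma\rangle|\le\omega_x(t)/8$ with probability at least $0.99$.

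We shall construct a null hypothesis with slope $0$ or $\beta_\sigma$, and an alternative with slope $\beta^*+\beta_\sigma$, whose mixture laws are within $1/4$ in total variation. The test $\hat T>\langle x,\beta^*\rangle/2$ then has total error at least $3/4$. This gives the assertion with threshold $\omega_x(t)/8$.

*Densities.* Let $f_0$ equal $1/5$ on $[-2,2]$ and decrease linearly to zero at $\pm3$. Let $f_1$ be odd, Lipschitz and supported on $1\le|y|\le2$, with $\int_1^2f_1=1/5$. We give $Y$ the conditional density

$$
f_0(y)+\tfrac15\partial_yk(y,X)+\varphi(X)f_1(y), \tag{2.8}
$$

where $k(\cdot,X)$ is smooth and supported in $(-1,1)$. A point $\mu\in(-1,1)$ is its median exactly when

$$
\mu+k(\mu,X)=\varphi(X). \tag{2.9}
$$

Below, $\mu$, $\varphi$, $\partial_yk$ and the $\nu$-Hölder seminorm of $\partial_yk$ all tend to zero uniformly. So Condition 2.3 holds.

Put $W=\langle X,\beta^*\rangle$ and $U_\sigma=\langle X,\beta_\sigma\rangle/r$. The $U_\sigma$ are standard normal, are independent of $W$, and have correlations $\varrho=\sigma^\top\sigma'/p$. With $\ell=3\sqrt{\log n}$, let $\bar W=W1\{|W|\le\ell t\}$ and $\bar U_\sigma=U_\sigma1\{|U_\sigma|\le\ell\}$.

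It suffices that (2.8) have the correct median when neither truncation is active. Elsewhere we can replace it by $f_0(y-\langle X,\beta\rangle)$, which changes the law of the sample by at most $4ne^{-\ell^2/2}\to0$. We therefore calculate with (2.8). Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

*The scale $\rho$.* Here $nr^2\le c_1^2\sqrt p$. Under both hypotheses take

$$
k(y,X)=A(\bar W)\chi(y/r),\qquad A(z)=\frac{z}{\mathrm E\{1-\chi(\bar U_\sigma+z/r)\}} .
$$

For $|z|\le\ell t$ the denominator is bounded away from zero. So $\partial_yk$ has Hölder seminorm $O(\ell tr^{-1-\nu})\to0$. Define $\varphi_0$ and $\varphi_\sigma$ by (2.9), with $\mu=0$ under the null and $\mu=\bar W+r\bar U_\sigma$ under the alternative.

The choice of $A$ gives $\mathrm E(\varphi_\sigma-\varphi_0\mid W)=0$, and the conditional variance is $O(r^2)$. Functions of two Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$, by their Hermite expansions. Apply this given $W$. The second moment of the mixture likelihood ratio is then at most

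$$
\mathrm E\exp(cnr^2|\varrho|)\le\mathrm E\exp(cc_1^2\sqrt p\,|\varrho|).
$$

Since $\sqrt p\varrho$ is sub-Gaussian, this is arbitrarily close to one for small $c_1$.

*The scale $r_*$.* Here $nr^{1+2\nu}\le p$. Under both hypotheses take $\varphi=r\bar U_\sigma$. Under the null, $k=0$ and the slope is $\beta_\sigma$. Under the alternative take

$$
k_\sigma(y,X)=-\bar W\,\chi\Big(\frac{y-\bar W}{\ell r}\Big)\cos\Big\{\ell\Big(\frac{y-\bar W}r-U_\sigma\Big)\Big\}.
$$

When neither truncation is active, (2.9) holds at $\mu=W+rU_\sigma$. The Hölder seminorm of $\partial_yk_\sigma$ is $O(\ell t(\ell/r)^{1+\nu})\to0$.

We can write $\partial_yk_\sigma=A_1(y,W)\cos(\ell U_\sigma)+A_2(y,W)\sin(\ell U_\sigma)$, where $\int(A_1^2+A_2^2)\,dy\lesssim\ell^5t^2/r=o(p/n)$. The Gaussian characteristic function then gives

$$
|\Gamma_{\sigma\sigma'}|\le o(p/n)\,e^{-\ell^2(1-|\varrho|)},\qquad \Gamma_{\sigma\sigma'}:=\tfrac12\mathrm E\int\partial_yk_\sigma\,\partial_yk_{\sigma'}\,dy. \tag{2.10}
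$$

Under all these laws, $P(|Y|\le1\mid X)=2/5$. Condition on the observations with $|Y|>1$ and on their indices. These have the same joint law with $\sigma$ under both hypotheses, and so give the same posterior $\pi$ for $\sigma$. Under the null, the remaining $n'\le n$ responses are uniform on $[-1,1]$ and independent of their predictors. By (2.10), the conditional chi-squared divergence is

$$
\mathrm E_{\pi\otimes\pi}(1+\Gamma_{\sigma\sigma'})^{n'}-1\le o(1)+e^{o(p)}(\pi\otimes\pi)(|\varrho|>1/2). \tag{2.11}
$$

Let $\mathcal L_\sigma$ be the likelihood of the conditioning data relative to their law $P_*$ at $\varphi=0$, and let $\bar{\mathcal L}$ be its prior mean. Under either mixture, $\bar{\mathcal L}<1/p$ has probability at most $1/p$. Also $\mathrm E_*\mathcal L_\sigma\mathcal L_{\sigma'}\le e^{cnr^2}$. The prior probability of $|\varrho|>1/2$ is at most $2e^{-p/8}$. Therefore

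$$
\mathrm E\big[(\pi\otimes\pi)(|\varrho|>1/2)\,1\{\bar{\mathcal L}\ge1/p\}\big]\le2p\,e^{cnr^2-p/8}\le e^{-p/10}
$$

for small $c_1$ and large $n$. Thus (2.11) tends to zero in probability, and the total variation distance tends to zero. □

The two bounds agree, up to logarithms, for the curves considered by Cai and Hall. Define

$$
\mathcal R(t)=\begin{cases}t,&0<\sum_jx_j^2/\lambda_j<\infty,\\ t\sqrt{\log(1/t)},&|x_j|\asymp j^{-\alpha},\ 2\alpha=a+1,\\ t^{(b+\alpha-1)/s},&|x_j|\asymp j^{-\alpha},\ 1<2\alpha<a+1.\end{cases}
$$

The rate of [2] for mean regression is $\mathcal R(n^{-1/2})$.

**Corollary 2.6.** *Let Conditions 2.1–2.3 hold, and let $x$ be of one of these three types.*

*(1) If $\nu\ge1/2$ or $s\ge3/4$, the minimax rate in probability is $\mathcal R(\tau)$, up to logarithmic factors.*

*(2) If $s\ge s^*(\nu)$, it is exactly of order $\mathcal R(n^{-1/2})$, except that the upper bound has an extra logarithmic factor when $s=1$ and $1/4\le\nu<1/2$.*

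*(3) If $s<s^*(\nu)$, it exceeds $\mathcal R(n^{-1/2})$ by a positive power of $n$.*

**Proof.** For the first type, $\Lambda_n(x)$ is bounded, and one nonzero coordinate gives $\omega_x(t)\gtrsim t$. Here the constants depend on $x$.

For the other types put $\mathcal V_k=\sum_{j\le k}j^{a-2\alpha}$. Then $\Lambda_n(x)^2\asymp\mathcal V_m$, so $\tau\Lambda_n(x)\asymp\mathcal R(\tau)$. Let $k=\lceil t^{-1/s}\rceil$, and take $\gamma_j=ct\,\mathcal V_k^{-1/2}x_j/\lambda_j$ for $j\le k$ and zero otherwise. Since $\mathcal V_k\ge\mathcal V_j\gtrsim j^{a-2\alpha+1}$, this slope is admissible for small $c$. Hence $\omega_x(t)\gtrsim\mathcal R(t)$.

Now apply Theorems 2.4 and 2.5. The exponent $D$ is the median of the three expressions in (1.1). So $h^{1+\nu}\le n^{-1/2}$ holds exactly when at least two of $s\ge1/(4\nu)$, $s\ge1$ and $s\ge1/(2\nu)$ hold, that is, when $s\ge s^*(\nu)$. In that case the hypothesis of Theorem 2.4 is satisfied. □

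**Remark 2.7.** Under the usual restriction $b>1+a/2$ we have $s>3/2$. The Cai–Hall rates then survive exactly when $\nu\ge1/(4s)$, which is half the Hölder exponent needed for the one-step bound. For smaller $\nu$, $\tau=n^{-2s(1+\nu)/(4s+1)}$. The global rate $\delta$ in Lemma 2.2 does not depend on $\nu$, so averaging the squared error over a new curve hides this transition.

## 3. Algorithm

This section estimates the term $u^\top N(\Delta)$ when $\delta^{1+\nu}>\tau$ and $s\ge3/4$. Put $\zeta=\tau/\delta^\nu$ and $q=\lceil\zeta^{-1/s}\rceil$. Then $\zeta/\delta\to0$, and

$$
\delta/\sqrt n\le\min(\zeta^2,\rho^2),\qquad q\delta/n\lesssim\zeta^2,\qquad q/n\lesssim\tau,\qquad m/n\lesssim\delta. \tag{3.1}
$$

To check this, write $\zeta=\delta^{1+y}$. Since $\tau\ge\max\{n^{-1/2},\rho^{1+\nu},\delta^{3/2}\}$,

$$
y\le\min\Big\{\frac1{2s}-\nu,\ \frac{1+\nu}{4s+1},\ \frac12-\nu\Big\}.
$$

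Splitting at $\nu=1/(4s)$ gives $y\le1/(4s)$. Splitting at $\nu=1/5$ gives $y\le3/10\le s/(2s+1)$. Now (3.1) follows from $\delta/\sqrt n=\delta^{2+1/(2s)}$, $\rho=\delta^{1+1/(4s+1)}$, $q/n\asymp\delta^{2-y/s}$ and $m/n\lesssim\delta^{2-1/(2s^2)}$.

Let $\xi\sim N(0,I_m)$. The first lemma says that a function of $\xi$ is nearly independent of $v^\top\xi$ for all but a few directions $v$.

**Lemma 3.1.** *For each square integrable $\varphi(\xi)$ there is a matrix $M_\varphi\succeq0$ with trace $\operatorname{Var}\varphi(\xi)$ such that, for all unit vectors $v$ and bounded functions $\chi$,*

$$
\big\|\mathrm E\{\xi\varphi\,\chi(v^\top\xi)\}-\mathrm E(\xi\varphi)\,\mathrm E\chi(G)-v\,\mathrm E\varphi\,\mathrm E\{G\chi(G)\}\big\|^2\le4\,v^\top M_\varphi v\ \mathrm E\{(1+G^2)\chi(G)^2\}.
$$

**Proof.** Let $\varphi^{(k)}$ be the Hermite component of $\varphi$ of degree $k$, and set

$$
M_\varphi=\sum_{k\ge1}k^{-1}\mathrm E\{\nabla\varphi^{(k)}\nabla\varphi^{(k)\top}\}.
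$$

Its trace is $\operatorname{Var}\varphi$. Rotate the coordinates so that $v=e_1$. In terms of the orthonormal Hermite coefficients $\varphi_{\mathbf k}$,

$$
v^\top M_\varphi v=\sum_{\mathbf k\ne0}\frac{k_1}{|\mathbf k|}\varphi_{\mathbf k}^2 .
$$

Let $\chi_k$ and $\tilde\chi_k$ be the Hermite coefficients of $\chi(t)$ and $t\chi(t)$. The first coordinate of the vector in the lemma is $\sum_{k\ge1}\tilde\chi_k\varphi_{ke_1}-\chi_0\varphi_{e_1}$. For $j\ge2$, its $j$th coordinate is $\sum_{k\ge1}\chi_k\varphi_{ke_1+e_j}$. The multi-indices here have $k_1/|\mathbf k|=1$ and $k_1/|\mathbf k|\ge1/2$, respectively. The Cauchy–Schwarz inequality gives the claim. □

Let $\mathcal G$ consist of the measurable functions $g(t,\xi)$ with $|g(0,\xi)|\le2c_0\delta^\nu$ and $|g(t,\xi)-g(t',\xi)|\le2c_0|t-t'|^\nu$. For $g\in\mathcal G$ define

$$
N_g(d)=\mathrm E\Big\{\xi\int_0^{\xi^\top d}g(t,\xi)\,dt\Big\},
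$$

$$
B(z,r)=\mathrm E\Big\{\xi\int_0^{\xi^\top z+rG}g(t,\xi)\,dt\Big\},\qquad \kappa(z,r)=\mathrm E\,g(\xi^\top z+rG,\xi).
$$

Thus $B(\cdot,r)$ is the version of $N_g$ smoothed with bandwidth $r$. For arguments of size $O(\delta)$, the map $N_g$ has Lipschitz constant $O(\delta^\nu)$, and $|\kappa|\lesssim\delta^\nu$.

**Lemma 3.2.** *For $g\in\mathcal G$ and $z\in\mathcal D$ there is a matrix $M(z)\succeq0$ of trace at most one with the following property. For all $d\in\mathcal D$ and $\hat r\ge0$, writing $r=\|d-z\|$,*

$$
\|N_g(d)-B(z,\hat r)-\kappa(z,\hat r)(d-z)\|\lesssim\delta^\nu\|M(z)^{1/2}(d-z)\|+|\hat r^{1+\nu}-r^{1+\nu}| .
$$

**Proof.** First let $\hat r=r$; we may assume $r>0$. Write $d-z=rv$. Put $\varphi_t(\xi)=g(\xi^\top z+t,\xi)$ and $\chi_t(y)=1\{0<t<ry\}-1\{ry<t<0\}$. Then

$$
N_g(d)-N_g(z)=\int\mathrm E\{\xi\varphi_t\,\chi_t(v^\top\xi)\}\,dt .
$$

Apply Lemma 3.1 separately to $\varphi_0$ and $\varphi_t-\varphi_0$. The two main terms integrate to $B(z,r)-N_g(z)$ and, by Gaussian integration by parts, to $\kappa(z,r)rv$. Since $\mathrm E\{(1+G^2)\chi_t(G)^2\}\lesssim e^{-2|t|/r}$, the remainder is at most a constant times

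$$
\int\big\{(v^\top M_{\varphi_0}v)^{1/2}+(v^\top M_{\varphi_t-\varphi_0}v)^{1/2}\big\}e^{-|t|/r}dt\lesssim r\,(v^\top\tilde Mv)^{1/2},
$$

where

$$
\tilde M=M_{\varphi_0}+\int M_{\varphi_t-\varphi_0}\,|t|^{-1}e^{-|t|/(4K\delta)}dt .
$$

Here we used the Cauchy–Schwarz inequality, the bound $r^{-1}e^{-|t|/r}\le|t|^{-1}e^{-|t|/(2r)}$, and $r\le2K\delta$.

The matrix $\tilde M$ does not depend on $d$. Its trace is at most $c\delta^{2\nu}$, because $\mathrm E\varphi_0^2\lesssim\delta^{2\nu}$ and $|\varphi_t-\varphi_0|\lesssim|t|^\nu$. Take $M(z)=\tilde M/(c\delta^{2\nu})$.

To pass from $r$ to $\hat r$, note that

$$
\partial_rB=\mathrm E\{\xi G(\varphi_{rG}-\varphi_0)\}=O(r^\nu),\qquad \partial_r\kappa=r^{-1}\mathrm E\{(G^2-1)(\varphi_{rG}-\varphi_0)\}=O(r^{\nu-1}).
$$

Integrate these bounds and use $r|\hat r^\nu-r^\nu|\le|\hat r^{1+\nu}-r^{1+\nu}|$. □

The conditional density is too irregular in $X$ to be estimated. We need only a member of $\mathcal G$ that reproduces the map $N$.

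**Lemma 3.3.** *From new data one can construct $\hat g\in\mathcal G$ and a matrix $H=H\Pi_q$ such that, with high probability,*

$$
|u^\top\{N_{\hat g}(\Delta)-N(\Delta)\}|\lesssim\tau\|u\|,\qquad \|\Pi_q\{N_{\hat g}(\Delta)-N(\Delta)\}\|\lesssim\zeta,
$$

$$
\|H\|\lesssim1,\qquad \|HJ\Delta-\Delta\|\lesssim\zeta .
$$

**Proof.** The function $g_*(t,\xi)=g_P(t,\Sigma^{1/2}\xi)$ belongs to $\mathcal G$, and $N(d)=\Sigma^{1/2}N_{g_*}(\Sigma^{1/2}d)$. By (2.3) and (3.1),

$$
\sup_{\mathcal D}\|N-N_{g_*}\|\lesssim\delta^{1+\nu}\sqrt{m/n}\lesssim\tau. \tag{3.2}
$$

Let $\hat N(d)=\mathbb P_nF_d$, where

$$
F_d=Z\{\psi_h(R)-\psi_h(R-Z^\top d)-\psi_\delta'(R)Z^\top d\}.
$$

Its bias for $N(d)$ is $O(h^{1+\nu})$.

We have $\int\{\psi_h(y)-\psi_h(y-t)\}^2dy\lesssim\min(|t|,t^2/h)$, and $\mathrm E\{\psi'_\delta(R)^k\mid Z\}\le c^k\delta^{1-k}$. Thus, for a unit vector $v$, points $d,d'\in\mathcal D$ with $\|d-d'\|\le t$, and $k\ge2$,

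$$
\mathrm E|v^\top(F_d-F_{d'})|^k\le c^kk!\min(t,t^2/h).
$$

By Bernstein's inequality [22], with probability $1-2e^{-\ell}$ the sampling error of this increment is at most a constant times

$$
\sqrt{\min(t,t^2/h)\,\ell/n}+\ell/n. \tag{3.3}
$$

The set $\mathcal D$ has $t$-nets of log-cardinality $O(t^{-1/s})$. Indeed, take $2^k\asymp t^{-1/s}$, discard the later coordinates, and cover the $j$th dyadic block to accuracy $ct2^{j-k}$. The cost is $\sum_{j\le k}O(2^j(k-j+1))=O(2^k)$.

Choose such nets at the dyadic scales from $K\delta$ down to $\zeta$, starting with $\{0\}$, and call the finest net $\mathcal T$. Link each point to a nearest point of the preceding net. Apply (3.3) to all links, with $\ell$ a large multiple of $t^{-1/s}$. For a fixed unit vector $v$, this gives

$$
\max_{d\in\mathcal T}|v^\top(\hat N-\mathrm E\hat N)(d)|\lesssim\sum_t\sqrt{\min(t,t^2/h)\,t^{-1/s}/n}+q/n\lesssim\tau .
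$$

For the last step, the sum is $O(\delta^{3/2})$ if $s>1$, $O(n^{-1/2}\log n)$ if $s=1$, and $O(\sqrt{h^{1-1/s}/n})$ if $s<1$. These are $O(\tau)$ by (2.3) and the convention in Theorem 2.4.

A union bound in (3.3) over $\mathcal T$ and a net of the unit sphere of $\mathbb R^q$ also gives

$$
\max_{d\in\mathcal T}\|\Pi_q(\hat N-\mathrm E\hat N)(d)\|\lesssim\sqrt{q\delta/n}+q/n\lesssim\zeta .
$$

Take a unit vector $v$ with $u=\|u\|v$, and define the seminorm $[d]=|v^\top d|+\delta^\nu\|\Pi_qd\|$. Let $\hat g$ minimize $\max_{d\in\mathcal T}[\hat N(d)-N_g(d)]$ to within $\tau$. For measurability, search over a countable subset of $\mathcal G$ whose maps $N_g$ are uniformly dense. By (3.2), the criterion is $O(\tau)$ at $g_*$. Hence $[N_{\hat g}-N_{g_*}]\lesssim\tau$ on $\mathcal T$. Moving from $\mathcal T$ to $\Delta$ costs $O(\delta^\nu\zeta)=O(\tau)$. This proves the first two bounds.

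Finally, let $\hat J^q$ and $J^q$ be the leading $q\times q$ blocks of $\mathbb P_n\{\psi_\delta'(R)ZZ^\top\}$ and $J$. The same Bernstein and net argument gives $\|\hat J^q-J^q\|\lesssim\zeta/\delta\to0$. Let $H$ be $(\hat J^q)^{-1}$, padded with zeros. Then

$$
HJ\Delta-\Delta=H(J^q-\hat J^q)\Pi_q\Delta+(HJ-I)(\Delta-\Pi_q\Delta)=O(\zeta).\qquad\square
$$

From now on $B$, $\kappa$ and $M$ are those of $\hat g$, so they are known. The algorithm constructs functions $V_l$ of a single observation $(Z,R)$ whose expectations approach $\Delta$.

**Algorithm 1** Bias-corrected SLAD prediction.

Input: $\tilde\theta$, $u$, $w$, $\hat g$ and $H$. Set $V_0=0$, $l_0=\lceil1/\nu\rceil$, $n_0=\lceil\delta\sqrt n\rceil$ and $p'=\lceil\rho^{-1/s}\rceil$. For $l=0,\dots,l_0$ do the following.

1. Split a new part into $n_0$ equal batches, and let $\bar V^{(i)}$ be the mean of $V_l$ over batch $i$. Starting from $z_1=0$, compute
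$$z_{i+1}=\operatorname{Proj}_{\mathcal D}\{z_i+M(z_i)(\bar V^{(i)}-z_i)\}.$$
Choose $z$ uniformly from $z_1,\dots,z_{n_0}$.
2. Let $\bar V'$ and $\bar V''$ be the means of $V_l$ over two new parts. Let $\hat r^2$ be $(\bar V'-z)^\top\Pi_{p'}(\bar V''-z)$, truncated to $[0,4K^2\delta^2]$.
3. Set $\Psi_l=Z\psi_h(R)-B(z,\hat r)-\kappa(z,\hat r)(V_l-z)$ and $V_{l+1}=H\Psi_l$.

Output: $\hat T_2=w^\top\tilde\theta+u^\top\mathbb P_n\Psi_{l_0}$.

**Proposition 3.4.** *If $\delta^{1+\nu}>\tau$ and $s\ge3/4$, then $|\hat T_2-w^\top\theta|\lesssim\tau\|w\|$ with high probability.*

**Proof.** Put $\sigma_l=\zeta+\delta^{1+l\nu}$. We prove by induction that

$$
\|\mathrm EV_l-\Delta\|\lesssim\sigma_l,\qquad \|\operatorname{Cov}V_l\|\lesssim1. \tag{3.4}
$$

This holds for $l=0$. Assume it for $l$.

*The center.* Put $d_i=\Delta-z_i$, $M_i=M(z_i)$ and $v=\mathrm EV_l-\Delta$. Since $0\preceq M_i\preceq I$, convexity in an eigenbasis of $M_i$ gives

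$$
\|(I-M_i)d_i-M_iv\|^2\le d_i^\top(I-M_i)d_i+v^\top M_iv .
$$

The set $\mathcal D$ is convex and contains $\Delta$, so projection does not increase the distance to $\Delta$. Also $\operatorname{tr}M_i^2\le1$, so the noise in one batch contributes $O(n_0/n)$. Therefore

$$
\mathrm E\|d_{i+1}\|^2\le\mathrm E\|d_i\|^2-\mathrm E\,d_i^\top M_id_i+O(\sigma_l^2+n_0/n).
$$

Summing over $i$ and using (3.1),

$$
\mathrm E\|M(z)^{1/2}(\Delta-z)\|^2\lesssim\delta^2/n_0+n_0/n+\sigma_l^2\lesssim\sigma_l^2. \tag{3.5}
$$

*The length.* Fix $z$, and put $r=\|\Delta-z\|$, $r_1=\|\Pi_{p'}(\Delta-z)\|$ and $r_2=\|\Pi_{p'}(\mathrm EV_l-z)\|$. All three are $O(\delta)$. Since $\Delta,z\in\mathcal D$, we have $|r^2-r_1^2|\lesssim\rho^2$. By (3.4), $|r_1-r_2|\lesssim\sigma_l$.

Before truncation, $\hat r^2$ has mean $r_2^2$ and variance $O(p'/n^2+\delta^2/n)=O(\rho^4)$. Truncation from above can only bring $\hat r$ closer to $r$. The map $t\mapsto t^{(1+\nu)/2}$ is Hölder of order $(1+\nu)/2$, and $\rho^{1+\nu}\le\tau=\delta^\nu\zeta$. Hence, with high probability,

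$$
|\hat r^{1+\nu}-r^{1+\nu}|\lesssim\rho^{1+\nu}+\delta^\nu\sigma_l\lesssim\delta^\nu\sigma_l. \tag{3.6}
$$

*The update.* Insert (3.5) and (3.6) into Lemma 3.2 with $d=\Delta$. Using $|\kappa|\lesssim\delta^\nu$ and (2.5), we obtain

$$
\mathrm E\Psi_l=J\Delta+N(\Delta)-N_{\hat g}(\Delta)+O(\delta^\nu\sigma_l),\qquad \|\operatorname{Cov}\Psi_l\|\lesssim1. \tag{3.7}
$$

Multiply by $H$. Lemma 3.3 gives $\|\mathrm EV_{l+1}-\Delta\|\lesssim\zeta+\delta^\nu\sigma_l\lesssim\sigma_{l+1}$, which completes the induction.

At $l=l_0$ we have $\sigma_l\le\zeta+\delta^2\lesssim\zeta$, so the remainder in (3.7) is $O(\tau)$. Lemmas 2.3 and 3.3 give $u^\top\mathrm E\Psi_{l_0}=w^\top\Delta+O(\tau\|w\|)$. The last average has standard deviation $O(\|w\|/\sqrt n)$, and the result follows. □

## 4. Application

The same arguments show how many covariates linear median regression can accommodate while retaining a root-$n$ rate. Existing results give sufficient conditions. For example, [6] obtains normal limits for smoothed quantile regression when $p^{8/3}=o(n)$. Debiasing, as in [9], works when the squared sparsity is small relative to $n$. The main content of the next theorem is a matching restriction on all estimators.

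**Theorem 4.1.** *Let $Y=X^\top\beta+\epsilon$ with $\operatorname{med}(\epsilon\mid X)=0$ and $\beta\in\mathbb R^p$, where $p=\lceil n^\vartheta\rceil$ and $0<\vartheta<1$. Let $X$ be centered Gaussian with an unknown covariance whose eigenvalues lie in $[c_0^{-1},c_0]$. Assume Condition 2.3 with $1/2\le\nu\le1$. Up to constants, the minimax rate in probability for $\beta_1$ lies between*

$$
n^{-1/2}+(p/n)^{(1+\nu)/2}(\log n)^{-2}\qquad\text{and}\qquad n^{-1/2}+(p/n)^{(1+\nu)/2}.
$$

*In particular, the rate $n^{-1/2}$ is attainable if and only if $\vartheta\le\nu/(1+\nu)$.*

**Proof.** For the upper bound, use (2.2) with $x=e_1$, $m=p$, $h=\delta=\sqrt{p/n}$, and a pilot on all coordinates. Then $U=0$, $\|\Sigma-I\|\to0$ and $\|w\|\lesssim1$. The proof of Lemma 2.2(iii) gives $\|\Delta\|\lesssim\delta$. For large $n$ all $t_j$ equal $\delta$, so $\bar J=J$ and Lemma 2.3 needs no tail bound. By (2.5), the error is $O(n^{-1/2}+\delta^{1+\nu})$.

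For the lower bound, take identity covariance. The term $n^{-1/2}$ comes from normal errors. For the other term use the last construction in the proof of Theorem 2.5, with $E=\{2,\dots,p\}$, $r=c_1\sqrt{(p-1)/n}$ and $\beta^*=te_1$. It applies because $nr^{1+2\nu}\le nr^2=c_1^2|E|$. The two hypotheses have $\beta_1=0$ and $\beta_1=t=r^{1+\nu}/(\log n)^2$. □

## 5. Concluding Remarks

For Gaussian predictors, the smoothness of the error density decides whether the conditional median can be predicted at a fixed curve as accurately as the conditional mean. The boundary is (1.2). Convolution smoothing has two roles in reaching it. The bandwidth $h$ controls the fluctuations of the score. The data-driven bandwidth $\hat r$ reproduces the effect of the part of the slope that cannot be estimated.

Several questions remain open:

1. The upper and lower bounds differ by logarithmic factors below the threshold, and also when $s=1$ and $1/4\le\nu<1/2$.
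2. For $1/2<s<3/4$ and $\nu<1/2$, we prove that the Cai–Hall rates fail but give no matching upper bound.
3. The estimators require the constants of the model class, so they are not adaptive.
4. The predictor $\hat T_1$ needs only a spectral decomposition, a linear program and matrix products. Algorithm 1 relies on a minimum distance fit over an exponentially large net, and we do not know whether its rate is attainable in polynomial time.
5. Lemma 3.1 uses the Gaussian law, and the threshold for other predictors may be different.
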